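\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\newtheorem{assumption}{Assumption}[section]
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref,lmodern,cite}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\allowdisplaybreaks

\title{When Do Mini-Batches Beat the Full Batch? Rademacher Type and Finite-Sum Nonexpansive Fixed Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rademacher Type and Finite-Sum Nonexpansive Fixed Point Problems}
\institute{}
\maketitle

\begin{abstract}
Let $T$ be the mean of $n$ nonexpansive self-mappings of a closed convex subset of a Banach space $X$, with a fixed point within distance $D$ of the initial point. The full-batch Halpern algorithm reaches residual $\eps D$ with $O(n/\eps)$ evaluations of the individual mappings. We determine the spaces in which sampling improves this worst-case bound. If $X$ has Rademacher type $p>1$, a mini-batch algorithm needs only $O(n+n^{1/p}\eps^{-1}\ln^4(1/\eps))$ evaluations. If $X$ has no type $p>1$, as is the case for $\ell_1$, $L_1$, and $c_0$, every randomized algorithm needs $\Omega(n/\eps)$ evaluations. The exponent of $n$ is optimal up to a change of norm: every infinite-dimensional $X$ has an equivalent norm in which $\Omega(n+n^{1/p_X}\eps^{-1}/\ln(1/\eps))$ evaluations are necessary, where $p_X$ is the supremum of the types of $X$. For the maximum norm on $\R^d$ with $(n/\eps)^{10}\le d\le e^{n/64}$, the complexity is $n+\sqrt{n\ln d}/\eps$ up to a factor $O(\ln^4(1/\eps))$.
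\end{abstract}

\section{Introduction}
\subsection{Finite-sum nonexpansive fixed point problem}
Many fixed point problems involve a mean $T=(1/n)\sum_{i=1}^nT_i$ of nonexpansive mappings. The application dictates the norm. Projections and gradient steps are nonexpansive in the Euclidean norm, dynamic programming operators in the maximum norm, and Markov operators in the $\ell_1$ norm. Nonexpansivity is generally lost when the norm is replaced by an equivalent one.

Suppose that a fixed point of $T$ lies within distance $D$ of $x_0$. In every normed space, the Halpern algorithm \cite{halpern}, defined by $x_k=\frac{2}{k+2}x_0+\frac{k}{k+2}T(x_{k-1})$, satisfies
\begin{align}\label{halpern}
\|x_k-T(x_k)\|\le\frac{8D}{k+4}
\end{align}
(see \cite{sabach,contreras} and \cite[Fact 1]{lee}). Hence, $8n/\eps$ evaluations of the $T_i$ give residual $\eps D$. Mini-batches are meant to reduce the factor $n$ in this count.

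\subsection{Stochastic and variance-reduced fixed point algorithms}
Iiduka \cite{iiduka} replaced $T$ in the Krasnosel'ski\u\i-Mann algorithm by the mean of $b_k$ sampled mappings. For the Euclidean norm and bounded variance, he proved almost-sure convergence and an $O(1/\sqrt K)$ rate when the step size is constant and $\sum_kb_k^{-1/2}<+\infty$. He also pointed out that such batch sizes eventually exceed $n$, at which point a mini-batch costs more than $T$ itself. This raises the question of when sampling saves work at all.

For the Euclidean norm, variance reduction does save work. Cai, Alacaoglu, and Diakonikolas \cite{cai} obtained $\widetilde O(n+\sqrt n/\eps)$ evaluations under cocoercivity on average, and related finite-sum problems are treated in \cite{trandinh,zhou}. When every $T_i$ is nonexpansive, the linearly convergent method in \cite{beznosikov}, applied to a Tikhonov regularization, gives $\widetilde O(n+1/\eps)$. These analyses rely on the inner product.

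For other norms, the literature mainly concerns oracles with bounded variance. Bravo and Cominetti \cite{bravo-cominetti} analyzed the stochastic Krasnosel'ski\u\i-Mann algorithm, and Bravo and Contreras \cite{bravo-contreras} obtained $\widetilde O(\eps^{-5})$ samples for a mini-batch Halpern algorithm. Recursive variance reduction in Banach spaces is studied in \cite{diakonikolas,kaya}. Diakonikolas, Guzm\'an, and Mart\'inez-Rubio \cite{dgm} obtained $\widetilde O(\eps^{-3})$ samples in spaces of weak type $2$, with a nearly matching lower bound for the maximum norm; see also \cite{lee}. These sample bounds do not address the dependence on the number $n$ of mappings. For Markov decision processes, trade-offs between exact and sampled evaluations appear in \cite{jin1,jin2}, where the structure of the Bellman operator is used.

\subsection{Mini-batch algorithms and Rademacher type}
Let $\Q_X(n,\eps)$ be the worst-case number of evaluations that the best randomized algorithm needs to reach residual $\eps D$, for mappings defined on closed convex subsets of $X$ (Section \ref{sec:2.1}). Let $p_X$ be the supremum of the Rademacher types of $X$. We prove the following for all $n\in\mathbb N$ and $\eps\in(0,1/32]$.
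\begin{enumerate}
\item[(i)] If $X$ has type $p$ with constant $\tau$, then (Theorem \ref{thm:upper})
\[
\Q_X(n,\eps)=O\left(n+\frac{\tau n^{1/p}}{\eps}\ln^4\frac1\eps\right).
\]
\item[(ii)] If $p_X=1$, then $n/(176\eps)\le\Q_X(n,\eps)\le8n/\eps$ (Theorem \ref{thm:l1}).
\item[(iii)] Every infinite-dimensional $X$ has an equivalent norm, independent of $n$ and $\eps$, such that the renormed space $\widetilde X$ satisfies (Theorem \ref{thm:renorm})
\[
\Q_{\widetilde X}(n,\eps)=\Omega\left(n+\frac{n^{1/p_X}}{\eps\ln(1/\eps)}\right).
\]
\item[(iv)] If $(n/\eps)^{10}\le d\le e^{n/64}$, then $\Q_{\ell_\infty^d}(n,\eps)=\Omega(n+\sqrt{n\ln d}/\eps)$ (Theorem \ref{thm:max}). This matches (i) up to the factor $\ln^4(1/\eps)$.
\end{enumerate}
By (i) and (ii), the full-batch Halpern algorithm is optimal up to a constant, for all $n$ and $\eps$, if and only if $X$ has no type $p>1$. By (i) and (iii), the worst exponent of $n$ over the equivalent norms of an infinite-dimensional space is exactly $1/p_X$ (Corollary \ref{cor}). The change of norm in (iii) cannot be omitted, in view of the Euclidean bound quoted above. In particular, that bound fails for some norms equivalent to a Hilbert norm.

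Our algorithm estimates $T(x_k)$ from sampled differences $T_i(x_k)-T_i(x_{k'})$, as in recursive and nested variance reduction \cite{sarah,snvrg}. A dyadic choice of such differences was used for value iteration in \cite{dyadic}. The difficulty in a general norm is that the sampling error is proportional to the distance between iterates, while the error itself pushes the iterates apart. We control this feedback by a Mann scheme \cite{mann} with weights $1/(j(j+1))$, for which errors raise the speed of the iterates by only a logarithmic factor. The analysis bounds distances between iterates recursively, in the manner of \cite{csv,contreras}, and the anchoring weight decreases geometrically, as it does between the stages of the method in \cite{gradual}.

The lower bounds use the standard idea of a randomly hidden chain that must be uncovered link by link \cite{ny,woodworth,carmon}. A nonexpansive mapping cannot amplify a signal, so the main task is to build links that cost many evaluations to pass and yet lose almost none of the signal.

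\subsection*{Notation and definitions}
All Banach spaces are real and nonzero. We write $[n]\coloneqq\{1,\dots,n\}$ and $t_+\coloneqq\max\{t,0\}$. The space $\R^d$ with the norm $\|\cdot\|_p$ is $\ell_p^d$, and $e_j$ is its $j$-th unit vector. The constants in $O$ and $\Omega$ are absolute in all theorems, and $\widetilde O$ also hides logarithmic factors.

A Banach space $X$ has {\em type} $p\in[1,2]$ with constant $\tau\ge1$ if
\[
\E\Big\|\sum_j\sigma_jz_j\Big\|\le\tau\Big(\sum_j\|z_j\|^p\Big)^{1/p}
\]
for all finite families $(z_j)$ in $X$, where the $\sigma_j$ are independent uniform signs. Every space has type $1$, and every finite-dimensional space has type $2$. The supremum $p_X$ of the types of $X$ is the same for all equivalent norms. We use the Maurey--Pisier theorem \cite{maurey}, \cite[Chapter 13]{milman} in the following form: if $X$ is infinite-dimensional, then, for all $d\in\mathbb N$ and $\theta>0$, there is a linear mapping $U\colon\R^d\to X$ with
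\begin{align}\label{MP}
\|z\|_{p_X}\le\|Uz\|\le(1+\theta)\|z\|_{p_X}\qquad(z\in\R^d).
\end{align}

\section{Finite-Sum Nonexpansive Fixed Point Problem}
\subsection{Finite-sum fixed point problem and examples}\label{sec:2.1}
\begin{problem}\label{prob}
Let $C$ be a closed convex subset of a Banach space $X$, $x_0\in C$, $D>0$, and $\eps\in(0,1/32]$. Given $T_1,\dots,T_n\colon C\to C$ and $T\coloneqq(1/n)\sum_{i=1}^nT_i$, find $x\in C$ such that $\|x-T(x)\|\le\eps D$.
\end{problem}

\begin{assumption}\label{assum}
The mappings in Problem \ref{prob} satisfy the following.
\begin{enumerate}
\item[{\em (A1)}] {\em [Nonexpansivity]} $\|T_i(x)-T_i(y)\|\le\|x-y\|$ for all $i\in[n]$ and $x,y\in C$.
\item[{\em (A2)}] {\em [Initial distance]} $T$ has a fixed point $x^\star$ with $\|x_0-x^\star\|\le D$.
\end{enumerate}
\end{assumption}

A {\em query} is a pair $(i,x)\in[n]\times C$, and its answer is $T_i(x)$. An algorithm knows $X$, $C$, $x_0$, $D$, $n$, and $\eps$, and it learns about the $T_i$ only through queries. It may choose queries adaptively and at random, repeat indices, and compute without restriction. We let $\Q_X(n,\eps)$ be the least integer $Q$ with the following property: for all $C$, $x_0$, and $D$, some algorithm with at most $Q$ queries solves every instance satisfying Assumption \ref{assum} with probability at least $2/3$. Throughout, $\eps\in(0,1/32]$.

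\begin{example}\label{exp}
The following classes of spaces are of particular interest.
\begin{enumerate}
\item[(i)] [Maximum norm] Bellman operators of decision processes and Shapley operators of stochastic games are nonexpansive in $\ell_\infty^d$. By the maximal inequality for sub-Gaussian variables, this space has type $2$ with $\tau=\sqrt{2\ln(2d)}$.
\item[(ii)] [Trivial type] The spaces $\ell_1$, $L_1[0,1]$, $c_0$, $\ell_\infty$, and $C[0,1]$ have $p_X=1$. Markov operators are nonexpansive in the first two.
\item[(iii)] [Nontrivial type] For $1<r<+\infty$, the spaces $\ell_r$ and $L_r[0,1]$, with any equivalent norm, have type $p_X=\min\{r,2\}$.
\end{enumerate}
\end{example}

\subsection{Mini-batch stochastic mapping}
For independent uniform indices $\xi=(\xi_1,\dots,\xi_b)\in[n]^b$, let $T_\xi\coloneqq(1/b)\sum_{j=1}^bT_{\xi_j}$, as in \cite{iiduka}. We apply $T_\xi$ only to differences, so no bound on the variance is needed.

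\begin{proposition}\label{prop:batch}
If $X$ has type $p$ with constant $\tau$ and {\em (A1)} holds, then, for all $x,y\in C$,
\[
\E\big\|T_\xi(x)-T_\xi(y)-(T(x)-T(y))\big\|\le2\tau b^{1/p-1}\|x-y\|.
\]
\end{proposition}

\begin{proof}
The vectors $z_j\coloneqq T_{\xi_j}(x)-T_{\xi_j}(y)$ are independent, have mean $T(x)-T(y)$, and have norm at most $\|x-y\|$. Symmetrization gives
\[
\E\Big\|\sum_{j=1}^b(z_j-\E z_j)\Big\|\le2\E\Big\|\sum_{j=1}^b\sigma_jz_j\Big\|\le2\tau b^{1/p}\|x-y\|.
\]
Dividing by $b$ proves the assertion.
\qed
\end{proof}

\section{Dyadic Mini-Batch Mann Algorithm}
In this section, $X$ has type $p\in[1,2]$ with constant $\tau$. Fix any mapping $R\colon X\to C$ with $\|R(z)-z\|\le2\operatorname{dist}(z,C)$. It need not be continuous, and it is the identity if $C=X$. It satisfies
\begin{align}\label{retract}
\|R(z)-c\|\le3\|z-c\|\qquad(z\in X,\ c\in C).
\end{align}
For an integer $m\ge3$, define
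\[
w_j\coloneqq\frac1{j(j+1)},\qquad\alpha_k\coloneqq\Big(1-\frac1m\Big)^k,\qquad\Gamma\coloneqq\frac{n^{1-1/p}}{144\,\tau\ln(1+m)}.
\]
Let $K$ be the largest integer with $\alpha_K\ge2/m$, and let $J$ be the largest integer with $2^J\le\max\{1,\Gamma\}$. Then
\begin{align}\label{params}
1\le K\le m\ln m,\qquad\alpha_K\le\frac3m,\qquad\frac\Gamma2<2^J\le n.
\end{align}

\begin{algorithm}
\caption{Dyadic Mini-Batch Mann Algorithm}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $x_0\in C$, $m\ge3$
\ENSURE $x_K$
\FOR{$k=0,1,\dots,K-1$}
\IF{$2^J$ divides $k$}
\STATE $u_k\coloneqq T(x_k)$
\ELSE
\STATE let $2^j$ be the largest power of $2$ dividing $k$, and set $k'\coloneqq k-2^j$
\STATE draw a fresh mini-batch $\xi_k$ of size $b_k\coloneqq\lceil n\,2^{3(j-J)/2}\rceil$
\STATE $u_k\coloneqq u_{k'}+T_{\xi_k}(x_k)-T_{\xi_k}(x_{k'})$
\ENDIF
\STATE $g_k\coloneqq R(u_k)$
\STATE $y_{k+1}\coloneqq\frac{1}{k+1}g_0+\sum_{l=1}^{k}w_lg_{k+1-l}$
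\STATE $x_{k+1}\coloneqq\alpha_{k+1}x_0+(1-\alpha_{k+1})y_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The batch sizes in Algorithm \ref{algo} are periodic and never exceed $n$. All iterates lie in $C$. Every random variable takes finitely many values, so measurability is not an issue.

For the analysis, set $y_0\coloneqq g_0$, and set $x_k\coloneqq x_0$ and $g_k\coloneqq g_0=T(x_0)$ for $k<0$. Since $\sum_{j\ge i}w_j=1/i$, we then have
\begin{align}\label{conv}
y_t=\sum_{j\ge1}w_jg_{t-j},\qquad x_t=\alpha_tx_0+(1-\alpha_t)y_t\qquad(0\le t\le K).
\end{align}

\subsection{Stability}
Define
\[
\delta\coloneqq\frac{2D}m,\qquad h(r)\coloneqq4\delta r\ln\Big(1+\frac mr\Big)\quad(r>0).
\]
The function $h$ is concave and increasing. The first lemma shows that averaging with the weights $w_j$ removes an additive error from the modulus of continuity $h$.

\begin{lemma}\label{lem:smooth}
Let $0\le s<t\le K$ with $r\coloneqq t-s<m$. If $\E\|g_l-g_k\|\le h(l-k)+2\delta$ for all integers $k<l<t$, then $\E\|y_t-y_s\|\le h(r)$.
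\end{lemma}

\begin{proof}
By \eqref{conv},
\[
y_t-y_s=\sum_{l=s}^{t-1}w_{t-l}\,g_l-\sum_{k<s}(w_{s-k}-w_{t-k})\,g_k.
\]
In each sum, the coefficients are nonnegative and add up to $\mu\coloneqq r/(r+1)$. Write them as $\mu a_l$ and $\mu c_k$, respectively. Then $y_t-y_s=\mu\sum_{l,k}a_lc_k(g_l-g_k)$, where $(a_lc_k)$ is a probability distribution. Moreover,
\begin{align*}
\mu\sum_la_l(l-s)&=\sum_{j=1}^rw_j(r-j)=\frac{r^2}{r+1}-\sum_{j=1}^r\frac1{j+1},\\
\mu\sum_kc_k(s-k)&=\sum_{j\ge1}j(w_j-w_{j+r})=\sum_{i\ge1}\Big(\frac1i-\frac1{i+r}\Big)=\sum_{i=1}^r\frac1i.
\end{align*}
These two quantities add up to $r$, so $\sum_{l,k}a_lc_k(l-k)=r+1$. Jensen's inequality gives
\[
\E\|y_t-y_s\|\le\frac r{r+1}\big(h(r+1)+2\delta\big).
\]
The right-hand side is at most $h(r)$, because $r+1\le m$ implies
\[
\frac{h(r)}r-\frac{h(r+1)}{r+1}=4\delta\int_r^{r+1}\frac{m\,\mathrm du}{u(u+m)}\ge\frac{2\delta}{r+1}.
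\]
This proves the lemma.
\qed
\end{proof}

The second lemma bounds the movement of the iterates and the sampling error together.

\begin{lemma}\label{lem:stable}
Under Assumption \ref{assum}, the following hold for all integers $t\le K$:
\begin{enumerate}
\item[{\em (i)}] $\E\|x_t-x^\star\|\le2D$;
\item[{\em (ii)}] $\E\|x_t-x_s\|\le h(t-s)$ for all integers $s<t$;
\item[{\em (iii)}] $\E\|g_t-T(x_t)\|\le\delta$ if $t<K$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three statements are immediate for $t\le0$. Let $t\ge1$ and assume that they hold at all earlier times. Note that $T$ is nonexpansive.

(i) For $k<t$, we have $\E\|g_k-x^\star\|\le2D+\delta$. Hence $\E\|y_t-x^\star\|\le2D+\delta$, and $\alpha_t\ge2/m$ gives
\[
\E\|x_t-x^\star\|\le\alpha_tD+(1-\alpha_t)(2D+\delta)\le2D-\alpha_tD+\delta\le2D.
\]
We also obtain $\E\|y_t-x_0\|\le3D+\delta\le4D$.

(ii) Since $h$ is increasing, we may assume that $s\ge0$. Put $r\coloneqq t-s$. If $r\ge m$, then (i) gives $\E\|x_t-x_s\|\le4D\le h(m)\le h(r)$. Suppose that $r<m$. By \eqref{conv},
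\[
x_t-x_s=(\alpha_s-\alpha_t)(y_t-x_0)+(1-\alpha_s)(y_t-y_s),
\]
where $0\le\alpha_s-\alpha_t\le\alpha_sr/m$. Statements (ii) and (iii) at earlier times and the nonexpansivity of $T$ give the hypothesis of Lemma \ref{lem:smooth}. Since $4Dr/m\le h(r)$, we conclude that
\[
\E\|x_t-x_s\|\le\alpha_s\frac{4Dr}m+(1-\alpha_s)h(r)\le h(r).
\]

(iii) If $2^J$ divides $t$, then $g_t=T(x_t)$. Otherwise $J\ge1$, so $2^J\le\Gamma$. Starting from $t$, apply $k\mapsto k'$ until a multiple of $2^J$ is reached. The steps have distinct lengths $2^j$ with $j<J$, and $u_t-T(x_t)$ is the sum of the sampling errors of these steps. Each $\xi_k$ is independent of $(x_k,x_{k'})$. Proposition \ref{prop:batch}, (ii), and $1-1/p\le1/2$ therefore give
\begin{align*}
\E\|u_t-T(x_t)\|
&\le\sum_{j=0}^{J-1}2\tau\big(n\,2^{3(j-J)/2}\big)^{1/p-1}\cdot4\delta\,2^j\ln(1+m)\\
&\le8\tau\delta\ln(1+m)\,n^{1/p-1}\,2^J\sum_{i\ge1}2^{-i/4}\le\frac\delta3,
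\end{align*}
where we used $\sum_{i\ge1}2^{-i/4}<6$. Now apply \eqref{retract} with $c=T(x_t)$.
\qed
\end{proof}

\subsection{Convergence rate}
\begin{theorem}\label{thm:upper}
Let $X$ have type $p\in[1,2]$ with constant $\tau$. Under Assumption \ref{assum}, Algorithm \ref{algo} makes at most $6n+1728\,\tau n^{1/p}m\ln^2(1+m)$ queries, and
\[
\E\|x_K-T(x_K)\|\le\frac{18D\ln^2(1+m)}m.
\]
Consequently, $\Q_X(n,\eps)=O\big(n+\tau n^{1/p}\eps^{-1}\ln^4(1/\eps)\big)$.
\end{theorem}

\begin{proof}
By \eqref{conv},
\[
x_K-T(x_K)=\alpha_K(x_0-T(x_K))+(1-\alpha_K)\sum_{j\ge1}w_j\big(g_{K-j}-T(x_K)\big).
\]
Lemma \ref{lem:stable} thus gives $\E\|x_K-T(x_K)\|\le3D\alpha_K+\delta+\sum_jw_jh(j)$. Here,
\[
\sum_{j\ge1}w_jh(j)\le4\delta\Big(\sum_{j=1}^m\frac{\ln(1+m)}{j+1}+\sum_{j>m}\frac m{j(j+1)}\Big)\le4\delta\big(\ln^2(1+m)+1\big).
\]
By \eqref{params}, the expected residual is at most $(19+8\ln^2(1+m))D/m$. This implies the stated bound, since $19\le10\ln^24$.

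In a period of $2^J$ iterations, there is one evaluation of $T$, and each $j<J$ occurs $2^{J-j-1}$ times. The period therefore costs at most
\[
n+\sum_{j=0}^{J-1}2^{J-j}\big(n\,2^{3(j-J)/2}+1\big)\le n+\frac n{\sqrt2-1}+2^{J+1}\le6n
\]
queries. There are at most $1+K/2^J\le1+2m\ln(m)/\Gamma$ periods, which gives the stated count.

Finally, some $m=O(\eps^{-1}\ln^2(1/\eps))$ makes the expected residual at most $\eps D/3$. Markov's inequality then gives the bound on $\Q_X(n,\eps)$.
\qed
\end{proof}

\section{Lower Bounds for Randomized Algorithms}
\subsection{Preliminaries}
To prove $\Q_X(n,\eps)>Q$, it suffices to fix $C$, $x_0$, and $D$ and to give a random instance, with finitely many values, on which every deterministic algorithm with at most $Q$ queries succeeds with probability less than $2/3$. This follows by averaging over the randomness of the algorithm. We always take $x_0=0$, and we treat the output as one additional query point. In every construction, $C$ is a finite-dimensional subspace, so the queries may have arbitrarily large norm.

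\begin{lemma}\label{lem:n}
Every Banach space $X$ satisfies $\Q_X(n,\eps)>n/4$.
\end{lemma}

\begin{proof}
Let $C$ be the line spanned by a unit vector $v$, and let $D=1$. Choose $I\in[n]$ and a sign $\sigma$ uniformly and independently. Set $T_I\equiv\sigma nv$ and $T_i\equiv0$ for $i\ne I$, so that $T\equiv\sigma v$. As long as all answers are zero, a deterministic algorithm asks a fixed sequence of indices and returns a fixed point of $C$, which is a solution for at most one value of $\sigma$. With at most $n/4$ queries, it succeeds with probability at most $\frac14+\frac34\cdot\frac12<\frac23$.
\qed
\end{proof}

The next lemma says that coordinates with random labels cannot be guessed.

\begin{lemma}\label{lem:labels}
Let $\pi$ be a uniformly random injection of a finite set $W$ into $[N]$. Consider a process that discloses values of $\pi$ and, at most $Q$ times, names a set $A\subset[N]$ with $|A|\le S$. Suppose that each action is determined by the values disclosed before it. If $N\ge|W|(1+2QS)$, then, with probability at least $1/2$, no named set contains a value $\pi(w)$ that is undisclosed when the set is named.
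\end{lemma}

\begin{proof}
Given the past, each undisclosed value is uniform on at least $N-|W|$ labels. A union bound shows that the probability of failure is at most $Q|W|S/(N-|W|)\le1/2$.
\qed
\end{proof}

\subsection{Spaces of trivial type}
In the following instance, mass flows down an $n$-ary tree, and $T_i$ reveals only the $i$-th child of each known node.

\begin{theorem}\label{thm:l1}
If $p_X=1$, then
\[
\frac n{176\,\eps}\le\Q_X(n,\eps)\le\frac{8n}\eps.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{halpern}. For the lower bound, put
\[
L\coloneqq\Big\lfloor\frac1{8\eps}\Big\rfloor-1\ge\frac1{16\eps},\qquad\theta\coloneqq\frac\eps5,\qquad c_k\coloneqq\frac{n^{-k}}{L+1}.
\]

{\em Construction.} Let $W$ be the set of words of length at most $L$ over the alphabet $[n]$. We call the words of length $L$ leaves. Let $\pi\colon W\to[N]$ be a uniformly random injection, where $N$ is chosen below. With $\psi_k(t)\coloneqq\min\{(t-\theta c_k)_+,c_k\}$, define on $\ell_1^N$
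\begin{align*}
G_i(x)&\coloneqq c_0e_{\pi(\emptyset)}+\sum_{|w|<L}\psi_{|w|}(x_{\pi(w)})\,e_{\pi(wi)},\\
T_i(x)&\coloneqq(1-2\theta-\theta\|x\|_1)_+\,G_i(x).
\end{align*}
The mapping $G_i$ is nonexpansive, and $\|G_i(x)\|_1\le(L+1)c_0=1$. Hence $T_i$ has Lipschitz constant at most $(1-2\theta)+\theta=1-\theta$, and its values have norm at most $1-2\theta$.

Take $U\colon\R^N\to X$ from \eqref{MP}. The mappings $UT_iU^{-1}$ are nonexpansive on $C\coloneqq U(\R^N)$, and their mean has a fixed point of norm at most $D\coloneqq1$. The residual of $Ux$ is at least $\|x-T(x)\|_1$. It thus suffices to bound the number of queries needed to find $x$ with $\|x-T(x)\|_1\le\eps$.

For $x\in\R^N$, let $A(x)\coloneqq\{j\colon x_j>\theta c_L\}$ if $\|x\|_1\le1/\theta$, and let $A(x)\coloneqq\emptyset$ otherwise. Then $|A(x)|\le S\coloneqq1/(\theta^2c_L)$. The summand of a word $w$ with $\pi(w)\notin A(x)$ contributes nothing to $T_i(x)$.

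{\em Approximate fixed points.} Let $r\coloneqq x-T(x)$ satisfy $\|r\|_1\le\eps$. Then $\|x\|_1\le2$, so the scalar factor in $T_i(x)$ is at least $1-4\theta$. For $|w|=k<L$, the inequalities $c_k\ge\psi_k(t)\ge c_k-(c_k-t)_+-\theta c_k$ give
\[
(c_{k+1}-x_{\pi(wi)})_+\le\frac1n\big((c_k-x_{\pi(w)})_++5\theta c_k\big)+|r_{\pi(wi)}|.
\]
Thus, $F_k\coloneqq\sum_{|w|=k}(c_k-x_{\pi(w)})_+$ satisfies
\[
F_0\le4\theta c_0+|r_{\pi(\emptyset)}|,\qquad F_{k+1}\le F_k+5\theta c_0+\sum_{|w|=k+1}|r_{\pi(w)}|.
\]
It follows that $F_L\le5\theta+\eps=2\eps\le c_0/4$. Each leaf with label outside $A(x)$ contributes at least $c_L/2$ to $F_L$. Hence $A(x)$ contains the labels of at least $n^L/2$ leaves.

{\em Information.} Consider a deterministic algorithm with $Q\coloneqq\lfloor nL/11\rfloor$ queries, and simulate it as follows. Initially, disclose $\pi$ on $W_0\coloneqq\{\emptyset\}$. If the $t$-th query has index $i_t$, disclose $\pi$ on
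\[
W_t\coloneqq W_{t-1}\cup\{wi_t\colon w\in W_{t-1},\ |w|<L\},
\]
and answer with the sum in $G_{i_t}$ restricted to $w\in W_{t-1}$. This answer uses only disclosed values.

Take $N\ge|W|(1+2(Q+1)S)$, and apply Lemma \ref{lem:labels} to the sets $A(x)$ of the queries and the output. With probability at least $1/2$, all simulated answers are correct, and every word whose label is in the set $A(x)$ of the output belongs to $W_Q$. Each word in $W_Q$ is a subsequence of $i_1\cdots i_Q$. The number of leaves in $W_Q$ is therefore at most
\[
\binom QL\le\Big(\frac{eQ}L\Big)^L\le\Big(\frac n4\Big)^L<\frac{n^L}2.
\]
So the algorithm fails with probability at least $1/2$, and $\Q_X(n,\eps)>nL/11\ge n/(176\eps)$.
\qed
\end{proof}

\subsection{Equivalent norms}
Fix $p\in[1,2]$ and positive integers $\kappa\le N$ and $\Lambda$. Let $Y$ be $\R^N$ with the norm
\[
\|u\|_Y\coloneqq\max\Big\{\kappa^{1/p-1}\max_{|I|=\kappa}\sum_{j\in I}|u_j|,\ \frac12\|u\|_p\Big\}.
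\]
In this norm, a vector with $2\kappa$ equal nonzero entries keeps its length when half of them are deleted. Knowing half of such a vector therefore does not help to approach it.

Let $Z_p(\kappa,N,\Lambda)$ be the space of sequences $x=(x_c)_{c=0}^\Lambda$ of {\em cells} $x_c=(y_c,u_c)\in Y\times Y$, with
\[
|x_c|\coloneqq\max\{\|y_c\|_Y,\|u_c\|_Y\},\qquad\|x\|_Z\coloneqq\Big(\sum_{c=0}^\Lambda|x_c|^p\Big)^{1/p}.
\]
H\"older's inequality gives $\frac12\|u\|_p\le\|u\|_Y\le\|u\|_p$. Hence
\begin{align}\label{iso}
\tfrac14\|x\|_p\le\|x\|_Z\le\|x\|_p.
\end{align}

\begin{proposition}\label{prop:Z}
For all $p\in[1,2]$, $n$, and $\eps$, there is a space $Z=Z_p(\kappa,N,\Lambda)$, of dimension polynomial in $n$ and $1/\eps$, such that
\[
\Q_Z(n,\eps)\ge\frac{n^{1/p}}{128\,\eps\ln(1/\eps)}.
\]
\end{proposition}

\begin{proof}
Put
\[
\kappa\coloneqq\Big\lceil\frac n2\Big\rceil,\quad\Delta\coloneqq\frac{\kappa^{1/p}}n,\quad\lambda\coloneqq1+\Big\lceil\frac{\ln(1/\eps)}\Delta\Big\rceil,\quad L\coloneqq\Big\lfloor\frac1{8\eps\lambda}\Big\rfloor.
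\]
Then $\Delta\le1$, $n\Delta\ge n^{1/p}/2$, and $\lambda\le2\ln(1/\eps)/\Delta$. The claimed bound is therefore at most $n/(32\eps\lambda)$. If $L=0$, this is less than $n/4$, and Lemma \ref{lem:n} applies. Assume that $L\ge1$. Then $L\ge1/(16\eps\lambda)$, so it suffices to show that $\Q_Z(n,\eps)\ge nL/2$. Set $\Lambda\coloneqq L\lambda$, and note that $(\Lambda+1)\eps\le5/32$.

{\em Construction.} Let $\pi$ be a uniformly random injection of $W\coloneqq\{0,\dots,L\}\times[n]$ into $[N]$. For $0\le l\le L$, define
\[
v_l\coloneqq\kappa^{-1/p}\sum_{i=1}^ne_{\pi(l,i)},\qquad f_l(u)\coloneqq\big(1-\eps-\|u-v_l\|_Y\big)_+.
\]
We have $\|v_l\|_Y=1$ and $(1/n)\sum_ie_{\pi(l,i)}=\Delta v_l$. The function $f_l\colon Y\to[0,1]$ is $1$-Lipschitz, and $f_l(sv_l)=(s-\eps)_+$ for $s\in[0,1]$. Let $\rho_0\coloneqq1$ and $\rho_{t+1}\coloneqq(1-\Delta)\rho_t$, so that $\rho_{\lambda-1}\le\eps$.

Write each $c<\Lambda$ as $c=(l-1)\lambda+t$ with $l\in[L]$ and $0\le t<\lambda$. For $a,b\in[0,1]$ and $t<\lambda-1$, let
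\[
\Psi_{c,i}(a,b)\coloneqq\Big(av_{l-1},\ \min\{b,(a-\rho_t)_+\}\,v_l+\min\{a,\rho_t\}\,e_{\pi(l,i)}\Big).
\]
For $t=\lambda-1$, let $\Psi_{c,i}(a,b)\coloneqq(bv_l,0)$. Define $T_i\colon Z\to Z$ by
\[
T_i(x)_0\coloneqq(v_0,0),\qquad T_i(x)_{c+1}\coloneqq\Psi_{c,i}\big(f_{l-1}(y_c),f_l(u_c)\big).
\]

Each $\Psi_{c,i}$ is $1$-Lipschitz from the maximum norm on $[0,1]^2$ to $|\cdot|$. Indeed, for $t<\lambda-1$, its second component equals $ae_{\pi(l,i)}$ on $\{a\le\rho_t\}$ and $\min\{b,a-\rho_t\}v_l+\rho_te_{\pi(l,i)}$ on $\{a\ge\rho_t\}$. Both expressions are $1$-Lipschitz, and every segment splits into at most two pieces, one in each region. Therefore,
\begin{align}\label{cell}
|T_i(x)_{c+1}-T_i(x')_{c+1}|\le|x_c-x'_c|,
\end{align}
and $T_i$ is nonexpansive. A fixed point of $T$ is obtained by defining its cells one after another. Since $\Psi_{c,i}(0,0)=0$, these cells have norm at most $1$. Thus, Assumption \ref{assum} holds with the origin as initial point and $D\coloneqq(\Lambda+1)^{1/p}$.

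{\em Approximate fixed points.} Define $z\in Z$ by $z_c\coloneqq(v_{l-1},(1-\rho_t)v_l)$ for $c<\Lambda$ and $z_\Lambda\coloneqq(v_L,0)$. The mean of $\Psi_{c,i}(1,1-\rho_t)$ over $i$ equals $z_{c+1}$ if $t<\lambda-1$, because $1-\rho_t+\Delta\rho_t=1-\rho_{t+1}$. It is within $\eps$ of $z_{c+1}$ if $t=\lambda-1$. The arguments of $\Psi_{c,i}$ in $T_i(z)$ are within $\eps$ of $(1,1-\rho_t)$. Hence $|T(z)_{c+1}-z_{c+1}|\le2\eps$ for all $c<\Lambda$, and $T(z)_0=z_0$.

Let $r\coloneqq x-T(x)$ satisfy $\|r\|_Z\le\eps D$. By \eqref{cell},
\[
|x_{c+1}-z_{c+1}|\le|x_c-z_c|+|r_{c+1}|+2\eps.
\]
Summing and applying H\"older's inequality, we obtain
\[
|x_\Lambda-z_\Lambda|\le\sum_{c=0}^\Lambda|r_c|+2\eps\Lambda\le3\eps(\Lambda+1)\le\frac{15}{32}.
\]
In particular, every solution satisfies $f_L(y_\Lambda)>0$.

{\em Information.} Call the vectors $y_c$ and $u_c$ the parts of $x$. Let $A(x)$ be the set of $j\in[N]$ such that $|u_j|>\eps\kappa^{-1/p}$ for some part $u$ with $\|u\|_Y\le2$. Then $|A(x)|\le S\coloneqq2(\Lambda+1)\kappa(4/\eps)^p$.

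If at least $\kappa$ of the labels $\pi(l,1),\dots,\pi(l,n)$ lie outside $A(x)$, then $f_l$ vanishes on every part $u$ of $x$. Indeed, if $\|u\|_Y>2$, then $\|u-v_l\|_Y>1$. Otherwise, those $\kappa$ coordinates show that $\|u-v_l\|_Y\ge1-\eps$.

Let $P\coloneqq n-\kappa+1\ge n/2$, and consider a deterministic algorithm with fewer than $PL$ queries. Divide its queries, followed by its output, into at most $L$ consecutive phases of length at most $P$. Simulate phase $l$ as follows. At its start, disclose $\pi(l',\cdot)$ for all $l'<l$. After a query $(i,x)$, disclose $\pi(l,i)$, and answer by the formula for $T_i(x)$ with $f_l,\dots,f_L$ replaced by $0$. This answer involves only disclosed values.

Whenever a point is submitted in phase $l$, at least $\kappa$ values of $\pi(l',\cdot)$ are undisclosed for each $l'\ge l$. Take $N\coloneqq\lceil|W|(1+2PLS)\rceil$. By Lemma \ref{lem:labels}, with probability at least $1/2$, the functions $f_l,\dots,f_L$ vanish on all parts of all points submitted in phase $l$, for every $l$. In that case, the simulated answers are correct and the output has $f_L(y_\Lambda)=0$, so it is not a solution. Hence $\Q_Z(n,\eps)\ge PL\ge nL/2$.
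\qed
\end{proof}

A single change of norm places all these spaces inside $X$.

\begin{theorem}\label{thm:renorm}
Every infinite-dimensional Banach space $X$ has a norm $\|\cdot\|'$ with $\|x\|\le\|x\|'\le20\|x\|$ such that $\widetilde X\coloneqq(X,\|\cdot\|')$ satisfies, for all $n$ and $\eps$,
\[
\Q_{\widetilde X}(n,\eps)\ge\max\Big\{\frac n4,\ \frac{n^{1/p_X}}{128\,\eps\ln(1/\eps)}\Big\}.
\]
\end{theorem}

\begin{proof}
Enumerate the spaces $Z_{p_X}(\kappa,N,\Lambda)$ as $Z_1,Z_2,\dots$, and choose $\eta_j>0$ with $\prod_j(1+\eta_j)\le2$. We construct finite-dimensional subspaces $E_j\subset X$ by Mazur's method.

Given $E_1,\dots,E_{j-1}$, choose finitely many functionals of norm one that norm $E_1+\dots+E_{j-1}$ up to the factor $1+\eta_j$. Let $X_j$ be the intersection of their kernels, with $X_1\coloneqq X$. Then $\|a\|\le(1+\eta_j)\|a+b\|$ for $a\in E_1+\dots+E_{j-1}$ and $b\in X_j$. Since $X_j$ has finite codimension, $p_{X_j}=p_X$. By \eqref{MP} with $\theta=1/4$, \eqref{iso}, and scaling, there is a linear mapping $U_j\colon Z_j\to X_j$ with
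\[
\|U_jz\|\le\|z\|_{Z_j}\le5\|U_jz\|.
\]
Set $E_j\coloneqq U_j(Z_j)$.

Let $E$ be the linear span of all the $E_j$, and let $a=\sum_ja_j\in E$ with $a_j\in E_j$. By construction, every initial partial sum has norm at most $2\|a\|$, so $\|a_j\|\le4\|a\|$. The decomposition is therefore unique, and $\nu(a)\coloneqq\max_j\|U_j^{-1}a_j\|_{Z_j}$ is a norm on $E$ with $\nu(a)\le20\|a\|$. Define
\[
\|x\|'\coloneqq\max\Big\{\|x\|,\ \inf_{a\in E}\big(\nu(a)+20\|x-a\|\big)\Big\}.
\]
The infimum is a seminorm that is at most $20\|x\|$ and equals $\nu$ on $E$. Hence $\|U_jz\|'=\|z\|_{Z_j}$, that is, every $Z_j$ is isometric to a subspace of $\widetilde X$. Proposition \ref{prop:Z} and Lemma \ref{lem:n} finish the proof.
\qed
\end{proof}

\subsection{Maximum norm}
For the maximum norm, no change of norm is needed. The instance below is built from minima, maxima, and translations, as are the dynamic programming operators of two-player games.

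\begin{theorem}\label{thm:max}
If $(n/\eps)^{10}\le d\le e^{n/64}$, then
\[
\Q_{\ell_\infty^d}(n,\eps)\ge\max\Big\{\frac n4,\ \frac{\sqrt{n\ln d}}{600\,\eps}\Big\}.
\]
\end{theorem}

\begin{proof}
Put $\Delta\coloneqq4\sqrt{\ln(d)/n}\le1/2$ and $L\coloneqq\lfloor\Delta/(3\eps)\rfloor$. If $L=0$, then $\sqrt{n\ln d}/\eps<3n/4$, and Lemma \ref{lem:n} suffices. Assume that $L\ge1$, and put $N\coloneqq\lfloor d/L\rfloor\ge d/(2L)$ and $P\coloneqq\lfloor n/200\rfloor$. The hypothesis implies $n\ge2000$, so
\[
PL\ge\frac n{400}\cdot\frac\Delta{6\eps}=\frac{\sqrt{n\ln d}}{600\,\eps}.
\]
In view of Lemma \ref{lem:n}, it remains to show that $\Q_{\ell_\infty^d}(n,\eps)\ge PL$.

{\em Construction.} Arrange $LN$ of the coordinates in layers $(x_{k,s})_{s\in[N]}$, $k\in[L]$. All $T_i$ set the remaining coordinates to $0$. Independently for each layer $k$, choose $s_k\in[N]$ uniformly. Then choose independent signs $\zeta_{i,k,s}$ with mean $\Delta$ if $s=s_k$ and mean $-\Delta$ otherwise.

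Let $a_k(x)$ be the second largest entry of layer $k$, counted with multiplicity, and let $b_k(x)\coloneqq\max\{a_k(x),x_{k,s_k}\}$. Thus, $b_k(x)>a_k(x)$ if and only if $s_k$ is the unique maximizer in layer $k$. With $a_0\equiv-1$ and $b_0\equiv1$, define
\[
T_i(x)_{k,s}\coloneqq\min\Big\{b_{k-1}(x),\ \max\Big\{a_{k-1}(x),\ x_{k,s}+\frac{\zeta_{i,k,s}}L\Big\}\Big\}.
\]
Each $T_i$ is nonexpansive on $\ell_\infty^d$ and maps $[-1,1]^d$ into itself. By Brouwer's theorem, Assumption \ref{assum} holds with $D=1$.

{\em Approximate fixed points.} By Hoeffding's inequality, except with probability $de^{-n\Delta^2/8}=1/d$, every mean $(1/n)\sum_i\zeta_{i,k,s}$ is at least $\Delta/2$ if $s=s_k$ and at most $-\Delta/2$ otherwise. Assume this, and let $\|x-T(x)\|_\infty\le\eps$.

If $x_{k,s_k}\le b_{k-1}(x)-1/L$, then $T(x)_{k,s_k}\ge x_{k,s_k}+\Delta/(2L)>x_{k,s_k}+\eps$, which is impossible. The symmetric argument applies to $s\ne s_k$. Hence
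\[
x_{k,s_k}>b_{k-1}(x)-\frac1L,\qquad x_{k,s}<a_{k-1}(x)+\frac1L\quad(s\ne s_k).
\]
Induction gives $b_k(x)-a_k(x)>2-2k/L$ for $k\in[L]$. In particular, $b_L(x)>a_L(x)$.

{\em Information.} Consider a deterministic algorithm with fewer than $PL$ queries. Divide its queries, followed by its output, into at most $L$ consecutive phases of length at most $P$. In phase $k$, simulate the answers with $b_j$ replaced by $a_j$ for all $j\ge k$. The simulated answer to $(i,x)$ depends only on $(i,x)$, on the random data of the layers below $k$, and on the row $(\zeta_{i,k,s})_{s\in[N]}$.

Let $x$ be the point submitted at a given position in phase $k$ of the simulation. For $j>k$, it is independent of $s_j$, so $b_j(x)>a_j(x)$ has probability at most $1/N$. For $j=k$, condition on the data of the lower layers. Given $s_k=s$, the rows are independent with a common law $\mu_s$, so a new row may be drawn whenever a new index is requested. Then $x$ is a function of $P$ independent rows, and this function does not depend on $s$.

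Let $\mu_0$ be the law of a row of independent signs that all have mean $-\Delta$. We have
\[
\chi\coloneqq\sum_\zeta\frac{\mu_s(\zeta)^2}{\mu_0(\zeta)}=\frac{1+3\Delta^2}{1-\Delta^2}\le1+\frac{16}3\Delta^2,\qquad\text{so}\qquad\chi^P\le d^{1/2}.
\]
Let $B_s$ be the event that $s$ is the unique maximizer in layer $k$ of $x$. These events are disjoint. Two applications of the Cauchy--Schwarz inequality bound the probability of $b_k(x)>a_k(x)$ by
\[
\frac1N\sum_s\mu_s^{\otimes P}(B_s)\le\frac1N\sum_s\sqrt{\chi^P\mu_0^{\otimes P}(B_s)}\le\sqrt{\frac{\chi^P}N}\le\sqrt{2L}\,d^{-1/4}.
\]
The last bound also exceeds $1/N$. There are at most $PL^2$ pairs of a position and a layer, and $L\le1/\eps$. The union of all these events therefore has probability at most $PL^2\sqrt{2L}\,d^{-1/4}\le1/100$. Outside this union, the simulated answers are correct and the output has $b_L(x)=a_L(x)$. The algorithm thus succeeds with probability at most $1/100+1/d<2/3$.
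\qed
\end{proof}

\subsection{Applying the theorems to Example \ref{exp}}
\begin{corollary}\label{cor}
Let $X$ be an infinite-dimensional Banach space.
\begin{enumerate}
\item[{\em (i)}] $\inf_{n,\eps}\eps\,\Q_X(n,\eps)/n>0$ if and only if $p_X=1$.
\item[{\em (ii)}] For every $a\ge1/2$,
\[
\max_{\widetilde X}\ \limsup_{n\to+\infty}\frac{\ln\Q_{\widetilde X}(n,n^{-a})}{\ln n}=a+\frac1{p_X},
\]
where $\widetilde X$ ranges over the equivalent renormings of $X$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{thm:l1} and from Theorem \ref{thm:upper} with $\eps=1/n$. For (ii), every $\widetilde X$ has the same types as $X$. Theorem \ref{thm:upper} bounds the upper limit by $a+1/p$ for each such type $p$, and Theorem \ref{thm:renorm} provides a norm that attains $a+1/p_X$.
\qed
\end{proof}

\textit{Example \ref{exp}}(i) [Maximum norm] Algorithm \ref{algo} needs $O(n+\sqrt{n\ln(2d)}\,\eps^{-1}\ln^4(1/\eps))$ evaluations in every dimension. In the range of Theorem \ref{thm:max}, this is optimal up to the factor $\ln^4(1/\eps)$, including the dependence on $d$. The gain over the full batch disappears as $\ln d$ reaches the order of $n$.

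\textit{Example \ref{exp}}(ii) [Trivial type] The complexity is $\Theta(n/\eps)$. In these spaces, no batch-size schedule, sampling rule, or variance reduction technique improves the worst case of the full-batch Halpern algorithm by more than a constant factor.

\textit{Example \ref{exp}}(iii) [Nontrivial type] In every equivalent norm, $\widetilde O(n+n^{1/\min\{r,2\}}/\eps)$ evaluations suffice, with a constant depending on the norm. In some equivalent norm, this is optimal up to logarithmic factors. For $r=2$ and $\eps=1/n$, the usual norm requires $n^{1+o(1)}$ evaluations, while a suitable equivalent norm requires $n^{3/2+o(1)}$.

\section{Conclusion and Future Work}
For means of nonexpansive mappings on closed convex sets, the full batch is optimal in the worst case exactly in the Banach spaces of trivial type. In a space of type $p>1$, a periodic mini-batch schedule replaces $n/\eps$ by $n+n^{1/p}/\eps$, up to the type constant and logarithmic factors. The worst exponent of $n$ over the equivalent norms of an infinite-dimensional space is $1/p_X$.

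Several questions are not settled here. A polylogarithmic gap in $1/\eps$ separates Theorem \ref{thm:upper} from Theorems \ref{thm:renorm} and \ref{thm:max}. Algorithm \ref{algo} stores all its past estimates, and we have counted only evaluations, so a version with little memory would be useful. The instance in Theorem \ref{thm:l1} has dimension exponential in $1/\eps$ for $n\ge2$, and we do not know whether polynomial dimension suffices in $\ell_1^d$. Finally, when $p_X>1$, the complexity depends on the norm itself and not only on its equivalence class. It would be interesting to find the geometric property of a given norm that determines its exponent.

\end{document}
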